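# Optimal Convergence Rates under KŁ Property with a Limited Number of Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Kurdyka–Łojasiewicz (KŁ) property, the known convergence rates of cubic regularization (CR) are faster than those of gradient descent. We determine how much of this advantage is due to the Hessian. We consider functions with Lipschitz gradient and Hessian that satisfy the KŁ inequality, with parameter $\theta\in(0,\frac13]$, on a sublevel set containing the starting point. For deterministic methods that use $N$ gradients and $m\le N$ Hessians, we find the optimal dimension-free worst-case error. The lower bounds require the KŁ constant to exceed a threshold that is independent of $N$ and $m$. For fixed $m$, the optimal function value gap is of order $N^{-\alpha_m}$, where
$$\alpha_m=\frac{4}{3-7\theta}\,(1+r+\dots+r^m),\qquad r=\frac{2\theta}{3-7\theta}.$$
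Thus every additional Hessian evaluation strictly improves the exponent. The bounds match for all $0\le m\le N$, up to constant factors when $\theta<\frac13$ and up to a constant factor in the exponent when $\theta=\frac13$. In particular, the rates of CR are optimal in this model, and attaining them requires $m=\Omega(N)$. The same results hold, with the corresponding exponents, for the gradient norm and the variable distance.

## 1 Introduction

Over-parameterized models in machine learning lead to smooth nonconvex problems
$$\min_{x\in\mathbb R^d} f(x) \tag{P}$$
whose minimizers are often degenerate. Gradient descent is slow near such points, and a standard remedy is to use second-order information. The cubic regularization (CR) method [11] does so through the update
$$x_{k+1}\in x_k+\operatorname*{argmin}_{s}\Big\{\langle\nabla f(x_k),s\rangle+\tfrac12\langle\nabla^2f(x_k)s,s\rangle+\tfrac M6\|s\|^3\Big\}.$$

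Degeneracy is measured by the parameter $\theta$ of the KŁ property. Zhou, Wang and Liang [18] obtained the asymptotic rate of CR for every $\theta$. The function value gap converges super-linearly for $\theta>\frac13$, linearly for $\theta=\frac13$, and as $O(k^{-2/(1-3\theta)})$ for $\theta<\frac13$. They contrasted these bounds with the rate $O(k^{-1/(1-2\theta)})$ of gradient descent, in order to explain what second-order methods gain over first-order ones.

A comparison of two upper bounds leaves that question open, since either algorithm might be suboptimal. It also covers only two extremes: no Hessian at all, or one Hessian per iteration.

The cases in between are of particular interest under the KŁ property, because CR then has a trajectory of finite length [18, Theorem 3]. A Hessian computed late in the run remains accurate for the rest of the run, and the later it is computed, the more accurate it remains. This suggests that a few well-timed Hessians could change the order of convergence. We show that they do, and we determine the optimal order for every Hessian budget.

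### 1.1 Our Contributions

We study $\theta\in(0,\frac13]$, for functions with Lipschitz gradient and Hessian that satisfy the KŁ inequality on a sublevel set containing the starting point. Optimality refers to deterministic methods and to the worst case over all dimensions. The lower bounds require a sufficiently large KŁ constant.

**A strict hierarchy in the number of Hessians:** With $N$ gradients and a fixed number $m$ of Hessians, the optimal function value gap is $\Theta(N^{-\alpha_m})$, where $\alpha_0<\alpha_1<\alpha_2<\cdots$. For $\theta<\frac13$ the exponents converge geometrically to $4/(3-9\theta)$. For $\theta=\frac13$ each Hessian adds $6$ to the exponent.

**All budgets, and optimality of CR:** Theorems 1 and 2 cover every $0\le m\le N$, for the function value gap, the gradient norm and the variable distance. The case $m=0$ gives the optimal first-order rate $N^{-4/(3-7\theta)}$ for the function value gap. The case $m=N$ shows that the function value and distance rates of [18] are optimal. Together, these cases prove a separation between first- and second-order methods on one function class.

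**Algorithm and hard functions:** The upper bounds are attained by an inexact CR method that uses an old Hessian as a preconditioner. The lower bounds use functions built on many scales, in which the curvature of each scale is hidden until the previous scale has been solved. The main difficulty is to make such a function satisfy the KŁ inequality with a constant independent of the number of scales.

### 1.2 Related Work

**Rates and lower bounds under the KŁ property:** Rates for first-order descent methods appear in [2, 7], and those for CR in [18]. When only the gradient is Lipschitz, gradient descent is optimal among deterministic first-order methods. This was proved in [14] for $\theta=\frac12$ and in [9] for $\theta<\frac12$. These lower bounds neither impose a Lipschitz Hessian nor allow Hessian queries.

**Stationary points:** Without the KŁ property, the optimal complexity of reaching gradient norm $\epsilon$ under a Lipschitz Hessian is $\epsilon^{-3/2}$ for second-order methods [4, 11]. It is $\epsilon^{-7/4}$ for first-order methods when the gradient is also Lipschitz [8, 17, 15]. Our construction uses the product gates and the resisting oracle of [4]. It also uses the idea of D. Zhou [17] of chaining quadratic blocks whose output is read from many coordinates.

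**Reusing Hessians:** Reuse of Hessians is classical [12], and was analyzed for CR in [6]. The closest work to ours is that of Adil, Bullins, Sidford and Zhang [1]. They reach gradient norm $\epsilon$ with $m\ge1$ Hessians and $\widetilde O(m^{-1/2}\epsilon^{-9/4})$ gradients. Wu et al. [13] prove matching lower bounds for this trade-off, on a class with no bound on the Hessian norm. A convex counterpart appears in [16].

For large $m$, Theorem 1 is the KŁ analogue of that trade-off. The hierarchy for small $m$ has no counterpart in it, since there all fixed $m\ge1$ give the same exponent. From [1] we take the use of an old Hessian as a metric and the rule of refreshing it according to distance traveled. Solving cubic models on Krylov subspaces follows [5, 3].

## 2 Preliminaries on KŁ Property and Query Model

All methods start at the origin. Fix $\theta\in(0,\frac13]$ and $L_1,L_2,\lambda,\kappa>0$.

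**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, $f^*:=\inf f$ is finite, and:

1. $\nabla f$ is $L_1$-Lipschitz and $\nabla^2f$ is $L_2$-Lipschitz;
2. $f(0)-f^*\le\lambda/2$;
3. whenever $f(x)-f^*\le\lambda$,
$$f(x)-f^*\le\kappa\|\nabla f(x)\|^{\frac1{1-\theta}}. \tag{1}$$

Let $\mathcal F$ be the class of all such functions, in all dimensions. Inequality (1) is the KŁ inequality in the parameterization of [18]. It implies the error bound
$$\operatorname{dist}(x,\operatorname{argmin}f)\le\tfrac{\kappa^{1-\theta}}{\theta}\,(f(x)-f^*)^\theta\qquad\text{whenever } f(x)-f^*\le\lambda. \tag{2}$$
This is Łojasiewicz's classical argument. Along the gradient flow, $-\frac{d}{dt}(f-f^*)^\theta\ge\theta\kappa^{\theta-1}\|\dot x\|$. The flow therefore has length at most the right side of (2). Its limit is a critical point, and hence a minimizer by (1).

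An isolated minimizer with singular Hessian forces $\theta\le\frac13$. Indeed, $f-f^*=O(|t|^3)$ along a null direction, and (2) applies.

**Definition 1.** A *gradient query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *Hessian query* also returns $\nabla^2f(x)$. An *$(N,m)$-method* is a deterministic algorithm that makes at most $N$ gradient queries and $m$ Hessian queries, adaptively and in any order, and then outputs a point $\hat x$. It may know $N$, $m$ and the parameters of $\mathcal F$.

The optimal function value gap is
$$E_f(N,m):=\inf_{(N,m)\text{-methods}}\ \sup_{f\in\mathcal F}\ \big(f(\hat x)-f^*\big).$$
We define $E_\nabla$ and $E_{\rm dist}$ in the same way, using $\|\nabla f(\hat x)\|$ and $\operatorname{dist}(\hat x,\operatorname{argmin}f)$.

**Notation:** Unless stated otherwise, $c$, $C$ and the constants in $\Theta(\cdot)$ are positive and depend only on the parameters of $\mathcal F$. Logarithms are natural. We put
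$$\sigma:=\frac{2\theta}{1-\theta}\in(0,1],\qquad r:=\frac{\sigma}{3-2\sigma}=\frac{2\theta}{3-7\theta},\qquad e_j:=\frac{2}{3-2\sigma}\sum_{i=0}^{j-1}r^i .$$
Note that $\frac1{1-\theta}=1+\frac\sigma2$ and $\frac\sigma\theta=2+\sigma$. Also, $\sigma=r=1$ when $\theta=\frac13$.

## 3 Optimal Convergence Rates with $m$ Hessians

In both theorems, $\kappa_0$ is a constant depending only on $\theta,L_1,L_2,\lambda$. The upper bounds hold for every $\kappa>0$.

**Theorem 1.** Let $\theta\in(0,\frac13)$ and $\kappa\ge\kappa_0$. For $N\ge3$ and $0\le m\le N$, define
$$m_N:=\Big\lfloor\frac{\log\log N}{\log(1/r)}\Big\rfloor,\qquad \varepsilon:=\Big(N^{2(1-r^{m+1})}\cdot\max\{1,\,m-m_N\}\Big)^{-\frac{2}{3-9\theta}}.$$
Then, uniformly in $N$ and $m$,
$$E_f(N,m)=\Theta(\varepsilon),\qquad E_\nabla(N,m)=\Theta(\varepsilon^{1-\theta}),\qquad E_{\rm dist}(N,m)=\Theta(\varepsilon^{\theta}).$$

**Theorem 2.** Let $\theta=\frac13$, $\kappa\ge\kappa_0$, $N\ge3$ and $0\le m\le N$.

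1. For fixed $m$, with constants that also depend on $m$,
$$E_f=\Theta(N^{-6(m+1)}),\qquad E_\nabla=\Theta(N^{-4(m+1)}),\qquad E_{\rm dist}=\Theta(N^{-2(m+1)}).$$
2. Uniformly in $N$ and $m$, each of the three errors lies between $c\exp(-C\Xi)$ and $C\exp(-c\,\Xi)$, where $\Xi:=(m+1)\log\big(2+\frac N{m+1}\big)$.

Table 1 compares the resulting rates with that of gradient descent. Its last row is the rate of CR from [18].

**Table 1.** Exponent $\alpha$ in the rate $N^{-\alpha}$ of the function value gap.

| Method | $\theta<\frac13$ | $\theta=\frac14$ | $\theta=\frac13$ |
|---|---|---|---|
| gradient descent (bound of [7]) | $\frac1{1-2\theta}$ | $2$ | $3$ |
| optimal, $m=0$ | $\frac4{3-7\theta}$ | $3.2$ | $6$ |
| optimal, $m=1$ | $\frac{4(1+r)}{3-7\theta}$ | $4.48$ | $12$ |
| optimal, $m=2$ | $\frac{4(1+r+r^2)}{3-7\theta}$ | $4.992$ | $18$ |
| optimal, $m=\lceil N^\gamma\rceil$, $0<\gamma<1$ | $\frac{4+2\gamma}{3-9\theta}$ | $\frac{16+8\gamma}3$ | super-polynomial, not linear |
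| optimal, $m=N$ | $\frac2{1-3\theta}$ | $8$ | linear |

The exponents arise as follows. Suppose the gradient norm is of order $\rho^2$. Then CR steps have length of order $\rho$, and the remaining trajectory has length $O(\rho^\sigma)$. About $\rho^{\sigma-1}$ steps are therefore needed at this scale. If the Hessian is known up to error $\delta$, each step costs about $\sqrt{\delta/\rho}$ gradients. A Hessian computed at scale $\rho_{j-1}$ has error $O(\rho_{j-1}^\sigma)$ from then on. So $N$ further gradients reach the scale $\rho_j$ given by
$$\rho_{j-1}^{\sigma/2}\,\rho_j^{\sigma-3/2}=N. \tag{3}$$
Starting from $\rho_0=1$, this gives $\rho_j=N^{-e_j}$. The next two sections show that this recursion can be attained and cannot be improved.

## 4 Upper Bounds via Inexact CR

We divide $f$ by $L_2$, so that $L_2=1$. The basic step takes a point $x$, a scale $\rho>0$, a symmetric matrix $H$, and a number $\delta\ge\rho$ with $\|\nabla^2f(x)-H\|\le\delta$.

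Write $g=\nabla f(x)$ and $k=\lceil\sqrt{\delta/\rho}\,\rceil$. The step uses products with a symmetric matrix $A$ satisfying $\|A-\nabla^2f(x)\|\le\rho$. These products are obtained from gradient differences.

1. If $\lambda_{\min}(H)\le-6\delta$, let $\mathcal V$ be the span of a corresponding eigenvector. Otherwise put $P=H+8\delta I$, $\hat A=A+6\rho I$ and
$$\mathcal V=\operatorname{span}\{(P^{-1}\hat A)^iP^{-1}g:\ 0\le i\le k+1\}.$$
2. Let $s$ minimize $\phi(s)=\langle g,s\rangle+\frac12\langle As,s\rangle+\|s\|^3$ over $\mathcal V$. *Accept* the step if $\phi(s)\le-\rho^3$, and *reject* it otherwise.

**Proposition 1.** Let $\nabla^2f$ be $1$-Lipschitz. The step can be implemented with at most $5\sqrt{\delta/\rho}$ gradient queries, and:

1. if it is accepted, then $f(x+s)\le f(x)-\frac12\rho^2\max\{\rho,\|s\|\}$;
2. if it is rejected, it yields a *certificate* $y$ with $\|\nabla f(y)\|\le13\rho^2$ and $|f(y)-f(x)|\le3\rho^3$.

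The full method runs through the *levels* $\rho=\bar\rho,\bar\rho/2,\bar\rho/4,\dots$, where $\bar\rho=\min\{1,(\lambda/6)^{1/3}\}$. At each level it updates $x\leftarrow x+s$ until a step is rejected. It outputs its latest certificate, or the origin if it has run no level. The proof of Theorems 1 and 2 specifies when $H$ is refreshed.

## 5 Lower Bounds via Multiscale KŁ Functions

Fix $\Lambda\ge8$. A *schedule* consists of scales $1\ge\rho_1\ge\dots\ge\rho_J>0$ and integers $n_j\ge1$ and $T_j\ge K_j\ge8$. With $\ell_j:=\rho_jT_j$ and $\ell_0:=\Lambda$, we require for $1\le j\le J$ that
$$\rho_j\max\{n_j^2,\sqrt{K_j}\}\le\ell_{j-1},\qquad \sum_{i\ge j}\ell_i\le\Lambda\rho_j^\sigma. \tag{4}$$

The hard function has $J$ stages. Stage $j$ is a chain of $K_j$ ill-conditioned quadratic blocks, each costing $n_j$ gradients, followed by a ramp of length $\ell_j$. Descending the ramp switches on the blocks of the next stage. A Hessian query can therefore reveal only one stage.

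The first condition in (4) makes this switching compatible with a Lipschitz Hessian. The second is the bound on the remaining length that the KŁ inequality demands.

**Proposition 2.** Suppose a schedule satisfies $(J-m)\min_jn_jK_j>N$. For every $(N,m)$-method there is a $C^2$ function $F$, with unique minimizer $x^*$ and minimum $F^*$, such that:

1. $\nabla F$ and $\nabla^2F$ are $C$-Lipschitz, and $F(0)-F^*\le C$;
2. $F(x)-F^*\le C\|\nabla F(x)\|^{1/(1-\theta)}$ whenever $\|\nabla F(x)\|\le1$;
3. the output of the method on $F$ satisfies $\|\hat x-x^*\|\ge\ell_J$.

Here $C$ depends only on $\Lambda$ and $\theta$.

## 6 Conclusion

For $\theta\le\frac13$ and a sufficiently large KŁ constant, we determined the optimal deterministic, dimension-free rates under Assumption 1 for every budget $0\le m\le N$. Each of finitely many Hessians improves the order of convergence, while the full rate of CR requires a number of Hessians proportional to the number of gradients. The hard functions depend on the budget, and their dimension grows with it. Randomized methods and problems of fixed dimension are not covered by these lower bounds.

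---

# Supplementary Materials

Theorems 1 and 2 rely on both propositions, so they are proved last.

## Proof of Proposition 1

**Implementation.** Build an orthonormal basis $v_1,\dots,v_t$ of $\mathcal V$, where $t\le k+2$. In the Krylov case, $v_1$ is parallel to $P^{-1}g$, and $v_{i+1}$ is obtained by orthogonalizing $P^{-1}\hat Av_i$.

Let $\gamma=\rho/\sqrt{k+2}$. Once $v_i$ is known, compute $w_i=(\nabla f(x+\gamma v_i)-g)/\gamma$, so that $\|w_i-\nabla^2f(x)v_i\|\le\gamma/2$. Use
$$Av_i:=w_i+\sum_{l<i}\big(\langle v_i,w_l\rangle-\langle v_l,w_i\rangle\big)v_l .$$
These products come from one symmetric matrix. To see this, extend $(v_i)$ to an orthonormal basis of $\mathbb R^d$. Set $A_{li}=A_{il}=\langle v_l,w_i\rangle$ for $i\le t$ and $l\ge i$, and copy the remaining entries from $\nabla^2f(x)$. Then $\|A-\nabla^2f(x)\|_F^2\le2t(\gamma/2)^2\le\rho^2$. The number of queries is at most $k+3\le5\sqrt{\delta/\rho}$.

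For every $s$, Taylor's formula gives
$$\big|f(x+s)-f(x)-\langle g,s\rangle-\tfrac12\langle As,s\rangle\big|\le\tfrac12\rho\|s\|^2+\tfrac16\|s\|^3\le\tfrac16\rho^3+\tfrac12\|s\|^3. \tag{5}$$

**Case 1: the step is accepted.** By (5), $f(x+s)-f(x)\le-\frac56\rho^3-\frac12\|s\|^3$, which gives item 1.

**Case 2: the step is rejected.** Now $\phi>-\rho^3$ on $\mathcal V$. Averaging $\phi(s)$ and $\phi(-s)$ for $\|s\|=\rho$ shows that
$$\langle As,s\rangle>-4\rho\|s\|^2\qquad\text{for }0\ne s\in\mathcal V.$$
Since $\|A-H\|\le2\delta$, this excludes $\lambda_{\min}(H)\le-6\delta$. We are therefore in the Krylov case, and
$$P\succeq2\delta I,\qquad 0\preceq P-\hat A\preceq10\delta I.$$
If $g=0$, take $y=x$. Otherwise define
$$\hat\phi(s):=\langle g,s\rangle+\tfrac12\langle\hat As,s\rangle=\phi(s)+3\rho\|s\|^2-\|s\|^3 .$$
On $\mathcal V$, this function is strictly convex, exceeds $-\rho^3$ for $\|s\|\le\rho$, and is positive for $\|s\|=\rho$. Hence $\min_{\mathcal V}\hat\phi>-\rho^3$, and every $s\in\mathcal V$ with $\hat\phi(s)\le0$ has $\|s\|\le\rho$.

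Put $Q=P^{-1/2}\hat AP^{-1/2}$ and $b=P^{-1/2}g$. Let $Q_0$ be the compression of $Q$ to $P^{1/2}\mathcal V=\operatorname{span}\{Q^ib:i\le k+1\}$. Then $0\prec Q_0\preceq I$ and $Q_0^ib=Q^ib$ for $i\le k+1$. Moreover,
$$\langle b,Q_0^{-1}b\rangle=-2\min_{\mathcal V}\hat\phi\le2\rho^3.$$

We use the classical polynomial $\pi$ of degree $k$ (see [10]) defined by
$$\pi(\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.$$
It satisfies $\pi(0)=1$, and on $[0,1]$ we have $|\pi(t)|\le1$ and $t\pi(t)^2\le(2k+1)^{-2}$. Set
$$p(t)=(1-t)\pi(t),\qquad \tilde p(t)=\frac{p(t)-1}{t},\qquad \tilde s=P^{-1/2}\tilde p(Q)b\in\mathcal V.$$
The vector $\tilde s$ is computable from the products already obtained. It satisfies
$$\hat\phi(\tilde s)=\tfrac12\langle b,(p(Q_0)^2-I)Q_0^{-1}b\rangle\le0,$$
so $\|\tilde s\|\le\rho$. Its residual is $g+\hat A\tilde s=P^{1/2}p(Q)b=(P-\hat A)P^{-1/2}\pi(Q_0)b$. Therefore
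$$\|g+\hat A\tilde s\|\le\frac{10\delta}{\sqrt{2\delta}}\cdot\frac{\sqrt{2\rho^3}}{2k+1}\le5\rho^2 .$$

Take $y=x+\tilde s$. Then $\|\nabla f(y)\|\le(5+6+1+\frac12)\rho^2\le13\rho^2$. Finally, $\langle g,\tilde s\rangle+\frac12\langle A\tilde s,\tilde s\rangle\in[-2\rho^3,0]$, so (5) gives $|f(y)-f(x)|\le3\rho^3$. ∎

## Proof of Proposition 2

In this proof, constants depend only on $\Lambda$ and $\theta$.

### Step 1: Construction

**Scalar functions.** Fix smooth functions with the following properties.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac1{16}]$, and equals $1$ on $[\frac18,\infty)$. Put $C_0:=5+6\max\Psi'$.
- $\Phi(-3)=0$ and $0\le\Phi'\le1$, with $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$. Thus $0\le\Phi\le6$.
- $\eta$ is nonincreasing, equals $1$ on $(-\infty,C_0^2]$, and equals $0$ on $[C_0^2+1,\infty)$.
- For $T\ge8$, the ramp is $W_T(t)=\int_0^tw_T$. The derivatives $w_T'$ and $w_T''$ are bounded independently of $T$, and
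$$w_T(t)\ \begin{cases}=t,&t\le\frac14,\\ \in[-1,\frac12],&\frac14\le t\le2,\\ =-1,&2\le t\le T,\\ \in[-1,-\frac12],&T\le t\le T+\frac32,\\ =t-T-2,&t\ge T+\frac32.\end{cases}$$

**One block.** Let $\Delta$ be the Laplacian of the path with $3n$ vertices, and let $B=I+7n^2\Delta$. Let $a$ and $b$ be the indicator vectors of the first and last $n$ vertices, normalized to unit length.

The nonzero eigenvalues $4\sin^2(\pi i/(6n))$ of $\Delta$ lie in $[n^{-2},4]$. So $B$ has eigenvalue $1$ on constant vectors, and its other eigenvalues lie in $[8,29n^2]$. Both $a$ and $b$ have component $1/\sqrt3$ along the unit constant vector. Hence
$$\langle v,B^{-1}v'\rangle\in\big[\tfrac13-\tfrac1{12},\ \tfrac13+\tfrac1{12}\big]\subset\big[\tfrac14,1\big]\qquad\text{for }v,v'\in\{a,b\}. \tag{6}$$

**One stage.** Let $D=N+m+1+3\max_jn_jK_j$. The variable is $x=(x_1,\dots,x_J)$, with $x_j=(y_j,z_j)\in\mathbb R^D\times\mathbb R^D$.

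Stage $j$ depends on a matrix $U_j\in\mathbb R^{D\times3n_jK_j}$ with orthonormal columns and on a unit vector $v_j\in\mathbb R^D$. These will be chosen in Step 6. Write
$$\xi_j=U_j^\top y_j=(\xi_{j,1},\dots,\xi_{j,K_j}),\quad\xi_{j,i}\in\mathbb R^{3n_j},\qquad u_j=\langle v_j,z_j\rangle,\qquad z_j^\perp=z_j-u_jv_j .$$
Within stage $j$, we take $a,b,B$ with $n=n_j$, and $B$ acts on $\xi_j$ block by block. Put $\beta_j=29n_j^2$. Define
$$\mathrm{in}_{j,i}=\frac{\langle a,\xi_{j,i}\rangle}{\rho_j},\quad\mathrm{out}_{j,i}=\frac{\langle b,\xi_{j,i}\rangle}{\rho_j}\quad(1\le i\le K_j),\qquad\mathrm{out}_{j,0}=\frac{u_{j-1}}{\rho_j},\quad\mathrm{in}_{j,K_j+1}=\frac{u_j}{\rho_j}.$$
We use the convention $u_0=+\infty$ and $\Psi(+\infty)=1$. Set $F_j=Y_j+Z_j+X_j$, where
$$\begin{aligned}
Y_j&=\frac{\rho_j}2\Big[\beta_j\|y_j\|^2-\Psi\Big(\frac{u_{j-1}}{\ell_{j-1}}\Big)\,\eta\Big(\frac{\|\xi_j\|^2}{\ell_{j-1}^2}\Big)\,\langle(\beta_jI-B)\xi_j,\xi_j\rangle\Big],\\
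Z_j&=\frac{\rho_j}2\|z_j^\perp\|^2+\rho_j^3\,W_{T_j}(u_j/\rho_j),\\
X_j&=-\rho_j^3\sum_{i=1}^{K_j+1}\Psi(\mathrm{out}_{j,i-1})\,\Phi(\mathrm{in}_{j,i}).
\end{aligned}$$
We call the summands of $X_j$ *links*. From $I\preceq B\preceq\beta_jI$, $\eta'\le0$ and $W_T\ge-(T+2)$ we obtain
$$\langle\nabla_{y_j}Y_j,y_j\rangle\ge2Y_j\ge\rho_j\|y_j\|^2,\qquad F_j\ge-C\rho_j^2\ell_j. \tag{7}$$
We also use the following fact.

(★) $F_{j+1}$ depends on $x_j$ only through $u_j$. It is nonincreasing in $u_j$, and locally independent of $u_j$ when $u_j\notin(0,\ell_j)$.

**The confining term.** For $t\in2^{\mathbb Z}$, let $\Pi_t$ be the coordinate projection onto those $x_j$ for which $2C_0\Lambda\rho_j^\sigma\le t$. Fix a convex $C^3$ function $\psi$ that equals $64(s-1)_+^{12}$ for $s\le2$ and is affine for $s\ge3$. Put $h(t)=t^3/(1+t)$ and
$$S(x)=\sum_{t\in2^{\mathbb Z}}t^6\,\psi\Big(\frac{\|\Pi_tx\|}t\Big),\qquad R=(\rho_J^6+S)^{1/6},\qquad V=h(R)-h(\rho_J).$$
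The sum is locally finite. The function $V$ is nonnegative and does not involve $U_j$ or $v_j$. Its gradient has the form $\nabla_{x_j}V=\nu_jx_j$, with scalars $\nu_j=\nu_j(x)\ge0$.

The hard function is
$$F=V+\sum_{j=1}^JF_j .$$
It is coercive, since $Y_j+Z_j$ is coercive in $x_j$ and $X_j$ is bounded.

### Step 2: Smoothness

Each link and each $Z_j$ has second derivative $O(\rho_j)$ and third derivative $O(1)$.

The nonquadratic part of $Y_j$ has the form
$$\rho_j\beta_j\ell_{j-1}^2\,\Psi(u_{j-1}/\ell_{j-1})\,\chi(\xi_j/\ell_{j-1}),$$
where $\chi$ and its first three derivatives are bounded by absolute constants. By (4), $Y_j$ therefore has second derivative $O(\rho_j\beta_j)=O(\Lambda)$ and third derivative $O(\rho_j\beta_j/\ell_{j-1})=O(1)$.

Split these terms into four families: the $Y_j$, the $Z_j$, the links with $i=1$, and the other links. Within each family, the terms depend on mutually orthogonal subspaces; for the links this uses $a\perp b$. The Hessian of each family is thus block diagonal, and so it is bounded and Lipschitz with constant $C$.

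We turn to $V$. For $k=1,2,3$, the $k$-th derivative of $x\mapsto\psi(\|x\|)$ has norm at most $C\min\{1,\psi(\|x\|)^{1-k/12}\}$. Since $\psi(\|\Pi_tx\|/t)\le(R/t)^6$,
$$\|\nabla^kS\|\le C\sum_{t\in2^{\mathbb Z}}t^{6-k}\min\{1,(R/t)^{6-k/2}\}\le CR^{6-k}.$$
The chain rule gives $\|\nabla^kR\|\le CR^{1-k}$, and then $\|\nabla^kV\|\le CR^{3-k}/(1+R)$. This is bounded for $k=2,3$.

Finally, $F(0)\le0$, while $F\ge-C\Lambda$ by (4) and (7). This proves item 1.

### Step 3: Stages whose scale is large relative to the gradient

Fix $x$ and write $G=\|\nabla F(x)\|$.

**Lemma 1.** Suppose $G\le\rho_j^2/20$.

(a) We have $\|x_j\|\le C_0\ell_j$ and $\|y_j\|<C_0\ell_{j-1}$.

(b) Suppose also that $u_{j-1}\ge\ell_{j-1}$ and that $V$ is independent of $x_j$ near $x$. Then $u_j>\rho_j(T_j+\frac32)$. Near $x$, the function $F_j$ equals a fixed $\rho_j$-strongly convex quadratic $q_j(x_j)$, and $\nabla_{x_j}F=\nabla q_j$.

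*Proof.* We drop the index $j$ where no confusion arises.

(a) The gradient of $X_j$ in the block $\xi_i$ is $-\rho^2(\omega a+\omega'b)$, where
$$\omega=\Psi(\mathrm{out}_{i-1})\Phi'(\mathrm{in}_i)\in[0,1],\qquad\omega'=\Psi'(\mathrm{out}_i)\Phi(\mathrm{in}_{i+1})\in[0,C_0-5].$$
Pair $\nabla_yF$ with $y$, and use (7) and $\nu_j\ge0$. This gives $\rho\|y\|\le G+(C_0-4)\rho^2\sqrt K$. Hence $\|y\|\le(C_0-3)\rho\sqrt K$, which is less than $C_0\ell_{j-1}$ by (4). In the same way, $\|z^\perp\|\le G/\rho\le\rho$.

By (★), $\partial_uF\le\rho u$ for $u<0$, and $\partial_uF\ge\rho^2$ for $u\ge\rho(T+3)$. Thus $|u|\le\rho(T+3)$. Adding the three bounds gives $\|x_j\|\le C_0\ell_j$.

(b) By (a) and the hypothesis, the factors $\Psi$ and $\eta$ in $Y_j$ equal $1$ near $x$. The gradient of $F$ in block $i$ then gives
$$\xi_i/\rho=B^{-1}(\omega a+\omega'b+\zeta),\qquad\|\zeta\|\le\tfrac1{20}.$$
By (6),
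$$-\tfrac1{20}\le\mathrm{in}_i\le\omega+\omega'+\tfrac1{20},\qquad\mathrm{out}_i\ge\tfrac14(\omega+\omega')-\tfrac1{20}.$$

Suppose that $\mathrm{out}_{i-1}>\frac18$, which holds for $i=1$. If $\omega+\omega'<1$, then $|\mathrm{in}_i|<2$, so $\omega=1$, a contradiction. Thus $\omega+\omega'\ge1$, and $\mathrm{out}_i\ge\frac15>\frac18$. This in turn gives $\omega'=0$ and $|\mathrm{in}_i|<2$. By induction, these conclusions hold for all $i\le K$.

Put $t=u/\rho$. By (★), $\partial_uF\le\rho^2(w_T(t)-\Phi'(t))$. The right side is at most $-\rho^2/2$ for every $t\le T+\frac32$. Hence $t>T+\frac32$.

Near $x$, all the factors $\Psi$ and $\eta$ in $F_j$ therefore equal $1$. Each $\Phi$ is evaluated on a fixed affine piece, and $W_T$ on its final quadratic piece. So $F_j$ is a fixed quadratic $q_j$ with Hessian at least $\rho I$. By (★), no other term of $F$ depends on $x_j$ near $x$. ∎

### Step 4: The remaining stages

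Call $t\in2^{\mathbb Z}$ *active* if $\|\Pi_tx\|\ge t$. The terms of $S$ with inactive $t$ vanish near $x$.

**Lemma 2.** Let $G\le1$ and $\Gamma\ge20$, and let $\mathcal T=\{j:\rho_j^2<\Gamma G\}$. Then every active $t$ is at most $C_\Gamma G^{\sigma/2}$, and
$$V(x)+\sum_{j\in\mathcal T}\big(\max\{F_j(x),0\}+\rho_j^2\ell_j\big)\le C_\Gamma G^{1+\sigma/2}.$$
Here $C_\Gamma$ depends only on $\Gamma$, $\Lambda$ and $\theta$.

*Proof.* The set $\mathcal T$ is a final segment of the stages, so (4) gives
$$\sum_{j\in\mathcal T}\rho_j^2\ell_j\le\Lambda(\Gamma G)^{1+\sigma/2}. \tag{8}$$

Define a test vector $\tilde x$ as follows. For $j\notin\mathcal T$, put $\tilde x_j=0$. For $j\in\mathcal T$, put $\tilde x_j=(y_j,z_j^\perp)$ if $0\le u_j\le\rho_j(T_j+2)$, and $\tilde x_j=x_j$ otherwise.

In each stage, $\tilde x_j$ is orthogonal to $x_j-\tilde x_j$. Also $\|x_j-\tilde x_j\|\le C_0\ell_j$: this follows from the definition for $j\in\mathcal T$, and from Lemma 1(a) otherwise. By (4) and the definition of $\Pi_t$, we get $\|\Pi_t(x-\tilde x)\|\le t/2$. Every active $t$ therefore satisfies
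$$\langle\Pi_tx,\tilde x\rangle=\|\Pi_t\tilde x\|^2\ge\tfrac34\|\Pi_tx\|^2,\qquad t\le2\|\tilde x\|. \tag{9}$$

*The derivative of $V$ along $\tilde x$.* Convexity gives $s\psi'(s)\ge\psi(s)$, so (9) implies $\langle\nabla S,\tilde x\rangle\ge\frac34S$. Using $Rh'(R)\ge2h(R)$ and $h(\rho_J)/h(R)\ge(\rho_J/R)^6$, we obtain
$$\langle\nabla V,\tilde x\rangle\ge\frac{Rh'(R)}{8}\cdot\frac S{R^6}\ge\frac{h(R)}4\Big(1-\frac{\rho_J^6}{R^6}\Big)\ge\frac V4 .$$

*The derivative of $F_j$ along $\tilde x$.* It vanishes for $j\notin\mathcal T$. For $j\in\mathcal T$, the dependence on $u_{j-1}$ contributes nothing, by (★) and the definition of $\tilde x$. The other contributions are as follows.

- $Y_j$ contributes at least $Y_j\ge0$, by (7).
- Each link contributes at least $-C\rho_j^3$, because $t\Psi'(t)$ and $t\Phi'(t)$ are bounded.
- $Z_j$ contributes at least $\max\{Z_j,0\}-\rho_j^3$. Indeed, $W_T\le1$ on $[0,T+2]$, and $tw_T(t)\ge\max\{W_T(t)-1,0\}$ outside that interval.

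Since $X_j\le0$, the total is at least $\max\{F_j,0\}-C\rho_j^2\ell_j$. Combining this with (8) and $\langle\nabla F,\tilde x\rangle\le G\|\tilde x\|$ gives
$$\frac V4+\sum_{j\in\mathcal T}\max\{F_j,0\}\le G\|\tilde x\|+C_\Gamma G^{1+\sigma/2}. \tag{10}$$

*The size of $\tilde x$.* Let $t_0=2C_0\Lambda(\Gamma G)^{\sigma/2}$, and suppose $\|\tilde x\|>4t_0$. Choose $t\in2^{\mathbb Z}$ with $\|\tilde x\|/4<t\le\|\tilde x\|/2$. Then $\Pi_t$ includes all stages in the nonempty set $\mathcal T$, so $t\ge\rho_J$ and $\|\Pi_tx\|\ge2t$. Since $\psi(2)=64$, we have $R\ge2t$, and hence
$$V\ge h(2t)-h(t)\ge h(t)\ge h(\|\tilde x\|/4).$$
Now (10) gives $h(\|\tilde x\|/4)\le C_\Gamma G\|\tilde x\|$. As $G\le1$, this implies $\|\tilde x\|\le C_\Gamma\sqrt G$.

In all cases, then, $\|\tilde x\|\le C_\Gamma G^{\sigma/2}$, because $\sigma\le1$. The lemma follows from (8), (9) and (10). ∎

### Step 5: The KŁ inequality

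Let $G\le1$. By Lemma 2 with $\Gamma=20$, every active $t$ is at most $C_{20}G^{\sigma/2}$. Now fix $\Gamma\ge20$ with $2C_0\Lambda\Gamma^{\sigma/2}>C_{20}$, and define $\mathcal T$ using this $\Gamma$.

A stage $j\notin\mathcal T$ belongs to no active $\Pi_t$, so $V$ is independent of $x_j$ near $x$. These stages form an initial segment, and Lemma 1(b) applies to all of them by induction on $j$.

If $G=0$, then $\mathcal T$ is empty, $V(x)=0$, and each $x_j$ minimizes $q_j$. So $F$ has only one critical point, its minimizer $x^*$. At this point
$$F_j(x^*)=\min q_j,\qquad F^*=\sum_jF_j(x^*),\qquad u_J=\rho_J(T_J+2).$$

If $0<G\le1$, strong convexity gives
$$\sum_{j\notin\mathcal T}\big(F_j(x)-F_j(x^*)\big)\le\sum_{j\notin\mathcal T}\frac{\|\nabla_{x_j}F(x)\|^2}{2\rho_j}\le G^{3/2}\le G^{1+\sigma/2}.$$
By Lemma 2 and (7),
$$V(x)+\sum_{j\in\mathcal T}\big(F_j(x)-F_j(x^*)\big)\le CG^{1+\sigma/2}.$$
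Adding the two bounds proves item 2.

### Step 6: The resisting oracle

Arrange the columns of the $U_j$ and the vectors $v_j$ into an ordered list of *packets*. A block contributes its first $n_j$ columns as one packet, then its middle $n_j$ columns one at a time, then its last $n_j$ columns as one packet. Stage $j$ contributes its blocks in order, followed by $v_j$. It thus has more than $n_jK_j$ packets.

Suppose that $x$ is orthogonal to all packets after the $p$-th. We claim that:

- $F(x)$ and $\nabla F(x)$ are determined by $x$ and the first $p+1$ packets;
- $\nabla^2F(x)$ is determined by $x$ and the packets up to the end of the stage containing packet $p+1$.

This is checked term by term.

- $V$ involves no packet.
- If $u_j=0$, then $Z_j=\frac{\rho_j}2\|z_j\|^2$ near $x$. Otherwise $v_j$ is among the first $p$ packets.
- A link whose "out" argument is zero vanishes near $x$. Otherwise that argument comes from one of the first $p$ packets, and the "in" argument comes from the next packet. The very first link uses only packet $1$.
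- If $u_{j-1}=0$, then $Y_j=\frac{\rho_j\beta_j}2\|y_j\|^2$ near $x$. Otherwise packet $p+1$ lies in stage $j$ or later. The value and gradient of $Y_j$ involve $U_j$ only through $\xi_j$, $U_j\xi_j$ and $U_jB\xi_j$. Since $B$ is tridiagonal, these use only the first $p+1$ packets.

Now run the method and fix the packets as it proceeds. At a gradient query, fix the next packet. At a Hessian query, fix all remaining packets of the stage that contains the next packet. Always choose the new vectors orthonormal, and orthogonal to the vectors already fixed and to all query points so far, including the current one. The value of $D$ leaves room for this. By the claim, the answers agree with every later choice made under the same rule.

If $v_J$ were ever fixed, at least $J-m$ stages would have been fixed by gradient queries alone. That would take more than $(J-m)\min_jn_jK_j>N$ such queries. So $v_J$ is still free when the method stops.

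Choose all remaining vectors orthogonal to the queries and to $\hat x$. Then $u_J=0$ at $\hat x$, while $u_J>\ell_J$ at $x^*$. This proves item 3. ∎

## Proof of Theorems 1 and 2

For $\theta<\frac13$, put $m'=m-m_N$ and $\rho_*=\varepsilon^{1/(2+\sigma)}$. The three rates in Theorem 1 are then $\rho_*^{2+\sigma}$, $\rho_*^2$ and $\rho_*^\sigma$. We have $e_j=2(1-r^j)/(3-3\sigma)$, and $r^j\log N\ge1$ exactly when $j\le m_N$. Therefore
$$\rho_*=N^{-e_{m+1}}\ \text{ if }m'\le0,\qquad \rho_*=\Theta\big((N^2m')^{-\frac1{3-3\sigma}}\big)\ \text{ if }m'\ge1. \tag{11}$$

### Upper bounds

**Levels.** The iterates decrease $f$, so every certificate $y$ satisfies $f(y)-f^*\le\lambda/2+3\bar\rho^3\le\lambda$. By (1) and Proposition 1, level $\rho$ ends at a point $x$ with
$$f(x)-f^*\le\kappa(13\rho^2)^{1+\sigma/2}+3\rho^3\le C\rho^{2+\sigma}.$$
After enlarging $C$, the same bound holds at the start of each level, including the first. By item 1 of Proposition 1, level $\rho$ takes at most $C\rho^{\sigma-1}$ steps. The total length of the accepted steps at level $\rho$ and all later levels is at most $C\rho^\sigma$.

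Suppose all levels $\rho\ge\tau$ have been run. Then the output has gradient norm at most $C\tau^2$. When $\tau>\bar\rho$ and the output is the origin, this follows from $\|\nabla f(0)\|^2\le L_1\lambda$. By (1) and (2), the function value gap is at most $C\tau^{2+\sigma}$ and the distance is at most $C\tau^\sigma$. It remains to find how small $\tau$ can be made within the budget.

**Phases.** Let $\tau_0=1$. Phase $j$ runs all levels $\rho\ge\tau_j$ that have not yet been run; there may be none.

Phase $1$ uses $H=0$ and $\delta=\max\{\rho,L_1\}$. Each later phase queries $H=\nabla^2f(\bar x)$ at its starting point $\bar x$, and uses $\delta=\max\{\rho,\|x-\bar x\|\}$. In both cases $\delta\le C\tau_{j-1}^\sigma$. The number of gradient queries in phase $j$ is thus at most
$$\sum_{\text{levels }\rho\ge\tau_j}C\rho^{\sigma-1}\big(\tau_{j-1}^\sigma/\rho\big)^{1/2}\le C_1\tau_{j-1}^{\sigma/2}\tau_j^{\sigma-3/2},$$
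where $C_1\ge1$ is a constant. This equals a prescribed budget $M_j$ if we set
$$\tau_j=(C_1/M_j)^{2/(3-2\sigma)}\,\tau_{j-1}^{\,r}. \tag{12}$$

**Case 1: $\theta<\frac13$.** Let $p=\min\{m,m_N\}$, and run $p+1$ phases with $M_j=2^{j-p-3}N$. This uses $p$ Hessians and at most $N/2$ gradients. The series $\sum_ir^i\log(2^{i+2}C_1)$ converges, so (12) gives
$$\tau_{p+1}\le CN^{-e_{p+1}}.$$
By (11), this settles the case $m'\le0$.

If $m'\ge1$, then $\tau_{p+1}\le CN^{-2/(3-3\sigma)}$. For a large constant $C_*$, put
$$\tau=C_*(N^2m')^{-\frac1{3-3\sigma}},\qquad\mu=(N/m')^{2/3}\ge1.$$
Run the remaining levels $\rho\ge\tau$ with $\delta=\mu\rho$. Refresh $H$ at the start of each level, and whenever the iterate is farther than $\delta$ from the point of the last refresh. The additional costs are as follows.

- The number of gradients is at most $C\tau^{\sigma-1}\sqrt\mu=CC_*^{\sigma-1}N$.
- The number of refreshes caused by distance is at most $C\tau^{\sigma-1}/\mu=CC_*^{\sigma-1}m'$.
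- The number of remaining levels is at most $\sum_{\text{levels }\rho\ge\tau}(\tau_{p+1}/\rho)^{3-3\sigma}\le CC_*^{3\sigma-3}m'$.

For $C_*$ large enough, these fit within the remaining $N/2$ gradients and $m'$ Hessians. Since $\tau\le C\rho_*$, the upper bounds of Theorem 1 follow.

**Case 2: $\theta=\frac13$.** Running $p\le m+1$ phases with $M_j=N/p$ gives $\tau_p=(C_1p/N)^{2p}$. The choice $p=m+1$ proves the upper bounds in item 1. It also proves those in item 2 when $N/(m+1)\ge2C_1$.

Otherwise $\Xi\le CN$. In that case take $p=\lfloor N/(2C_1)\rfloor\le m+1$, which gives $\tau_p\le4^{-p}\le C\exp(-c\,\Xi)$.

### Lower bounds

We apply Proposition 2 with $\Lambda=2+9/(1-\exp(-2\sigma/3))$. Let $\bar C$ be its constant, and put
$$c_0=\min\{L_1,L_2,\lambda/2\}/\bar C,\qquad \kappa_0=\lambda c_0^{-1/(1-\theta)}.$$
Then $f=c_0F$ belongs to $\mathcal F$ for every $\kappa\ge\kappa_0$. Indeed, (1) follows from item 2 of the proposition where $\|\nabla F\|\le1$, and from $f-f^*\le\lambda$ elsewhere. A method for $f$ is also a method for $F$, after its oracle answers are rescaled.

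Every schedule below has $\ell_J\ge\rho_J^\sigma$. Item 3 of the proposition, then (2), and then item 2 give in turn
$$E_{\rm dist}\ge\rho_J^\sigma,\qquad E_f\ge c\rho_J^{2+\sigma},\qquad E_\nabla\ge c\rho_J^2. \tag{13}$$

For $M\ge3$, define the *basic stages* by $\rho_0=1$ and
$$\rho_j=M^{-e_j},\qquad K_j=T_j=\lceil8\rho_j^{\sigma-1}\rceil,\qquad n_j=\big\lfloor(\rho_{j-1}^\sigma/\rho_j)^{1/2}\big\rfloor .$$
Then $8\rho_j^\sigma\le\ell_j\le9\rho_j^\sigma$. Since $\rho_jn_j^2\le\rho_{j-1}^\sigma$ and $\rho_j\sqrt{K_j}\le3\rho_{j-1}^\sigma$, the first condition in (4) holds. As in (3),
$$n_jK_j\ge4\rho_{j-1}^{\sigma/2}\rho_j^{\sigma-3/2}=4M.$$
Moreover, $\rho_{j+1}/\rho_j\le\exp(-2/3)$ whenever $r^j\log M\ge1$. If this holds for all consecutive stages used, then the second condition in (4) holds with $\Lambda-2$ in place of $\Lambda$.

**Case 1: $\theta<\frac13$ and $m'\le0$.** Take $J=m+1$ basic stages with $M=N$. We have $r^j\log N\ge1$ for $j\le m$, so these stages form a schedule. Also $(J-m)\min_jn_jK_j\ge4N$ and $\rho_J=\rho_*$. The lower bounds follow from (13).

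**Case 2: $\theta<\frac13$ and $m'\ge1$.** Take $m_N$ basic stages with $M=N$. Append $2m'$ stages with common parameters $n,K,\rho$ defined by
$$n=\lceil(N/m')^{1/3}\rceil,\qquad K=8n^2,\qquad\rho^{\sigma-1}=2m'K.$$
Give these stages $T_j=K$, except that $T_J=2m'K$.

Since $2m'K\ge N^{2/3}$, we have $\rho\le N^{-2/(3-3\sigma)}\le\rho_{m_N}$, so the scales are nonincreasing. The first condition in (4) holds for the appended stages because
$$\rho\max\{n^2,\sqrt K\}\le\rho K\le\rho^\sigma\le\ell_{m_N}.$$
Their ramps have total length at most $2\rho^\sigma$, so the second condition holds for the whole schedule.

Here $\ell_J=\rho^\sigma$, $J-m=m'$, and $m'\min_jn_jK_j\ge4N$. Finally, $2m'K\le64(N^2m')^{1/3}$, so $\rho_J\ge c\rho_*$ by (11). With (13), this completes the proof of Theorem 1.

**Case 3: $\theta=\frac13$.** Now $r=1$ and $e_j=2j$, and any number of basic stages forms a schedule. Taking $J=m+1$ and $M=N$ gives $\rho_J=N^{-2(m+1)}$. By (13), this proves the lower bounds in item 1 of Theorem 2.

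For item 2, take $J=2(m+1)$ and $M=3+N/(m+1)$. Then $(J-m)\cdot4M>N$, and
$$\rho_J=M^{-4(m+1)}\ge\exp(-8\,\Xi).$$
With (13), this completes the proof of Theorem 2. ∎
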